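\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}

\title{Front speeds and release windows for long seasons,\\ application to population replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population replacement for a time-periodic reaction-diffusion equation with positive frequency dependence. The equation is only bistable on average: it may be monostable, in either direction, during part of the year. We determine the limit of the front speed as the period tends to infinity. In general it is not the mean of the frozen speeds, because exponentially small remnants of a type can regrow in a later season.
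When the released type cannot grow from rarity and the limit speed is positive, we also find, in the same limit, the best date for an instant release on a bounded site. Outside a window of dates defined from the frozen equations, the release fails whatever its size. The optimal date minimizes a frozen cost over this window.
Finally, we consider the reduced \textit{Wolbachia} model with a periodic carrying capacity whose rate of decline stays below the wild death rate. Replacement by a finite release is possible for all such capacities if and only if the infection does not shorten life and its threshold frequency is at most $1/2$.

\medskip\noindent\textbf{Keywords:} time-periodic reaction-diffusion equation, pulsating front, singular limit, optimal control, population replacement, \textit{Wolbachia}

\noindent\textbf{MSC:} 35K57, 35B25, 35C07, 49J45, 92D25
\end{abstract}

\section{Introduction and main results}

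\subsection{Biological motivation}

Suppose that a resident population of type $A$ is to be replaced by releasing individuals of type $B$ in a seasonal environment. Nadin, Nahmani and Vauchelet \cite{NNV} found the cheapest instant release for a well-mixed population. In their setting every date works if the release is large enough. The best one minimizes a function of the carrying capacity and of the periodic threshold.

An actual release covers a bounded site, and a front has to do the rest \cite{BT,DHPV}. This raises two questions. Does the front advance over a year? If so, on which dates can a local release start it, and which date is cheapest? We answer both when seasons are long compared with a generation. The difficulty is that the nonlinearity of \cite{NNV} is only bistable on average. When the capacity falls quickly, it can favour $A$ at all frequencies.

Fronts for such equations were constructed in \cite{ABC}, and their speed for short periods was found in \cite{Contri}. Slowly varying equations that remain bistable are studied in \cite{BBS,Ding,DHL}. In particular, Ding \cite{Ding} shows that under slow time oscillations their speed tends to the mean of the frozen speeds, and that oscillations can change the direction of propagation. For slowly varying KPP equations, the front is governed by exponentially small tails \cite{Freidlin,ES}; see \cite{LWY} for the resulting nonlocal effects. The work \cite{AGGHS} describes the delayed invasion after a slow loss of stability, and explores the transition between pushed and pulled fronts numerically. To our knowledge, the limit speed has not been determined when bistable and monostable seasons alternate.

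Here either type may retreat, leave a remnant, and regrow from it, and no KPP condition is imposed. The consequences for \textit{Wolbachia} differ from those of the well-mixed model. Any strain that shortens life is stopped by some seasonal capacity (Theorem \ref{th:wolb}). Even when replacement is possible, a local release at the optimal date of \cite{NNV} may fail whatever its size (Proposition \ref{pr:fail}).

\subsection{Equation without control}

The proportion $p\in[0,1]$ of type $B$ solves
\begin{equation}\label{PDE}
\partial_t p-\Delta p=f(t/T,p),\qquad x\in\R^n,
\end{equation}
where $T$ is the period. The following hypotheses are in force throughout.

\smallskip
\textbf{(H1)} $f(t,p)=\varphi(p)S(t,p)$, where $\varphi$ and $S$ are $\mathcal C^2$ and $S$ is $1$-periodic in $t$.

\textbf{(H2)} $\varphi>0$ in $(0,1)$, $\varphi(0)=\varphi(1)=0$ and $\varphi'(0)>0>\varphi'(1)$.

\textbf{(H3)} $\partial_pS>0$ in $\R\times[0,1]$ (positive frequency dependence).

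\textbf{(H4)} The rates $r_0:=\partial_pf(\cdot,0)$ and $r_1:=\partial_pf(\cdot,1)$ have negative means $\bar r_0$ and $\bar r_1$.
\smallskip

Thus $r_0$ is the growth rate of $B$ when rare, and $r_1$ is that of $A$. In the coordinate $\int \dd p/\varphi$, the period map of $p'=f(t/T,p)$ has derivative $\exp\int_0^T\varphi\,\partial_pS>1$. Since $0$ and $1$ are stable, this ODE has exactly one $T$-periodic solution $p^T$ in $(0,1)$, and it is linearly unstable. The following result of \cite{ABC} therefore applies.

\begin{proposition}\label{pr:ABC}
Let $n=1$. There is a unique speed $c_T$ for which \eqref{PDE} has a solution $U(t,x-c_Tt)$, with $U$ being $T$-periodic in its first variable and decreasing from $1$ to $0$ in the second. Any solution with $\liminf_{-\infty}p(t_0,\cdot)>p^T(t_0)>\limsup_{+\infty}p(t_0,\cdot)$ approaches a translate of this front uniformly as $t\to+\infty$.
\end{proposition}

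The \emph{frozen equation} at phase $\tau$ is $\partial_tp-\Delta p=f(\tau,p)$. It is of one of three types, and its decreasing travelling fronts from $1$ to $0$ define the \emph{frozen speed} $c(\tau)$ \cite{AW,FM,HR}.
\begin{itemize}[nosep]
\item If $r_0(\tau)<0$ and $r_1(\tau)<0$, it is bistable. Then $c(\tau)$ is the unique speed, and has the sign of $\int_0^1f(\tau,\cdot)$.
\item If $r_0(\tau)\geq0$, then $f(\tau,\cdot)>0$ in $(0,1)$ and $r_1(\tau)<0$. Then $c(\tau)>0$ is the smallest speed.
\item If $r_1(\tau)\geq0$, then $f(\tau,\cdot)<0$ in $(0,1)$ and $r_0(\tau)<0$. Then $c(\tau)<0$ is the largest speed.
\end{itemize}

\subsection{Limit of long seasons}

The limit depends on $f$ only through $c$, $r_0$ and $r_1$. For $s<t$ and $i\in\{0,1\}$, set
\[
R_i(s,t):=\int_s^tr_i,\qquad
\lambda_i(s,t):=\inf_{s\leq\sigma<t}\frac{R_i(\sigma,t)}{t-\sigma},\qquad
\ell_i(s,t):=2(t-s)\sqrt{\lambda_i(s,t)}\quad\text{if }\lambda_i(s,t)\geq0 .
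\]
The function $\lambda_i$ is continuous. If $\lambda_i(s,t)\geq0$, then $r_i(t)\geq\lambda_i(s,t)\geq0$, and $t-s<1$ by (H4).

\begin{definition}
A \emph{link} from $s$ to $t>s$ is one of the following:
\begin{itemize}[nosep]
\item a \emph{run}, with displacement $\int_s^tc$;
\item a \emph{$B$-leap}, allowed if $\lambda_0(s,t)>0$, with displacement $\ell_0(s,t)$;
\item an \emph{$A$-leap}, allowed if $\lambda_1(s,t)>0$, with displacement $-\ell_1(s,t)$.
\end{itemize}
A \emph{chain} is a finite sequence of consecutive links. Its displacement is the sum of theirs.
\end{definition}

Leaps come from the KPP theory \cite{Freidlin,ES}. A rare lineage travelling at speed $v$ grows at the rate $r_i-v^2/4$. A proportion cannot exceed $1$, so early growth cannot be stored, and the balance must be positive on every final part of the journey.

The sets $\{r_0\geq0\}$ and $\{r_1\geq0\}$ are closed and disjoint. We can therefore fix a locally finite $1$-periodic subdivision of $\R$ into closed intervals, each labelled $A$ or $B$, with $r_0<0$ on the $A$-intervals and $r_1<0$ on the $B$-intervals. Given a starting time $\tau$, we truncate the subdivision at $\tau$ and set $X_\tau(\tau):=0$. If $X_\tau$ is known on $[\tau,a]$ and $[a,b]$ is the next interval, we set for $t\in(a,b]$
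\begin{equation}\label{defX}
X_\tau(t):=\begin{cases}\sup\,\{X_\tau(s_0)+\text{displacement of the chain}\}&\text{for the label }B,\\
\,\inf\,\{X_\tau(s_0)+\text{displacement of the chain}\}&\text{for the label }A.\end{cases}
\end{equation}
The chains in \eqref{defX} have nodes $\tau\leq s_0\leq a<s_1<\dots<s_k=t$, and their runs lie in $[a,b]$.

\begin{proposition}\label{pr:X}
The function $X=X_\tau$ is continuous. The difference $X-\int c$ is nondecreasing on $B$-intervals and nonincreasing on $A$-intervals. For $\tau\leq s<t$,
\begin{align}
X(t)-X(s)&\geq\ell_0(s,t)&&\text{if }\lambda_0(s,t)\geq0,\label{L0}\\
X(t)-X(s)&\leq-\ell_1(s,t)&&\text{if }\lambda_1(s,t)\geq0.\label{L1}
\end{align}
\end{proposition}

With $\eps:=1/T$, the function $p^\eps(t,x):=p(Tt,Tx)$ solves
\begin{equation}\label{PDEeps}
\eps\,\partial_tp^\eps-\eps^2\Delta p^\eps=f(t,p^\eps).
\end{equation}

\begin{theorem}\label{th:front}
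Let $n=1$ and $p^\eps(\tau,\cdot)=\one_{(-\infty,0]}$. As $\eps\to0$, $p^\eps$ converges locally uniformly to $1$ in $\{x<X_\tau(t)\}$ and to $0$ in $\{x>X_\tau(t)\}$. In particular, $X_\tau$ does not depend on the subdivision.
\end{theorem}

\begin{theorem}\label{th:speed}
The function $X_\tau$ is Lipschitz continuous. The limit $c_\infty:=\lim_{t\to+\infty}X_\tau(t)/t$ exists, does not depend on $\tau$, and
\[
\lim_{T\to+\infty}c_T=c_\infty .
\]
\end{theorem}

\begin{remark}
If $r_0<0$ everywhere, all intervals can be labelled $A$, and \eqref{defX} becomes
\begin{equation}\label{onesided}
X_\tau(t)=\inf\{\text{displacement of a chain from $\tau$ to $t$}\}.
\end{equation}
Then $c_\infty\leq\int_0^1c$. The inequality is strict exactly when some leap satisfies $-\ell_1(s,t)<\int_s^tc$, since such a leap can be repeated every period. As an illustration, take $f=p(1-p)(p-\vartheta(t))$ with $\vartheta>0$. The classical logistic profile is an exact front, so $c_T=\sqrt2\int_0^1(\frac12-\vartheta)$ for all $T$. But $c=\sqrt2(\frac12-\vartheta)$ holds only where $\vartheta\leq3/2$, and $c$ is larger elsewhere \cite{HR}.
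\end{remark}

\subsection{Optimal control problem}

We use the release law of \cite{NNV} at each point of space. The control term is $u\,g(p)/K$, where $K>0$ is the continuous $T$-periodic carrying capacity and $g$ satisfies the following hypothesis.

\smallskip
\textbf{(H5)} $g$ is Lipschitz and decreasing on $[0,1]$, with $g(0)=1$ and $g(1)=0$.
\smallskip

The function $G(p):=\int_0^p1/g$ is then a convex increasing bijection from $[0,1)$ to $[0,+\infty)$. An instant release with density $u\geq0$, made at time $\tau T$ in a pure $A$ population, has \emph{size} $\int u$ and produces the datum
\[
p(\tau T,\cdot)=p_0:=G^{-1}\bigl(u/K(\tau T)\bigr).
\]
It \emph{succeeds} if the solution of \eqref{PDE} then tends to $1$ locally uniformly. The next statement is a standard consequence of Proposition \ref{pr:ABC}.

\begin{proposition}\label{pr:sign}
If $c_T>0$, some release of finite size succeeds. If $c_T<0$, none does.
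\end{proposition}

Now fix a release site, that is, a nonempty bounded open set $\Lambda\subset\R^n$. Let $M_T(\tau)\in[0,+\infty]$ be the infimum of $\int G(p_0)$ over the data that vanish outside $\Lambda$ and succeed when imposed at time $\tau T$. The problem of the best date is
\begin{equation}\label{PT}\tag{$\mathcal P_T$}
\boxed{\ \inf_{\tau\in[0,1]}K(\tau T)\,M_T(\tau).\ }
\end{equation}

\subsection{Asymptotic minimization problem}

We study \eqref{PT} when the released type never grows from rarity.

\smallskip
\textbf{(H6)} $r_0(t)<0$ for all $t$.
\smallskip

Let $M(\tau)$ be defined as $M_T(\tau)$, but for the frozen equation at phase $\tau$. Define the \emph{release window}
\[
\W:=\{\tau\in\R:\ X_\tau(t)\geq0\text{ for all }t\geq\tau\}.
\]

\begin{theorem}\label{th:opt}
Assume (H1) to (H6) and $c_\infty>0$, and let $T\to+\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item The set $\W$ is closed and $1$-periodic, $c\geq0$ on $\W$, and $\int_{\W\cap[0,1]}c=c_\infty$.
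\item If $\tau_T\to\tau\notin\W$, then for large $T$ every release on $\Lambda$ at time $\tau_TT$ fails, whatever its size.
\item If $\tau_T\to\tau\in\W$, then $\liminf M_T(\tau_T)\geq M(\tau)$. For each $\tau\in\W$, some family $\tau_T\to\tau$ satisfies $M_T(\tau_T)\to M(\tau)$.
\item Suppose that $K(t)=\hat K(t/T)$ for a fixed $\hat K$, and that $\Lambda$ contains a ball whose radius is large enough in terms of $f$. Then the value of \eqref{PT} converges to the finite number
\begin{equation}\label{Pinf}\tag{$\mathcal P_\infty$}
\boxed{\ \min_{\tau\in\W}\hat K(\tau)\,M(\tau),\ }
\end{equation}
and every accumulation point of asymptotically optimal phases solves \eqref{Pinf}.
\end{enumerate}
\end{theorem}

\begin{remark}
The frozen environment fixes the price of a release, but the following seasons decide whether it can succeed. By (i), the window accounts for exactly the net yearly advance of the front. Theorem \ref{th:opt} concerns one instant release on a fixed site; it makes no claim about repeated releases.
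\end{remark}

\subsection{Outline of the article}

Section \ref{s:free} proves Proposition \ref{pr:X} and Theorems \ref{th:front} and \ref{th:speed}. Section \ref{s:control} proves Proposition \ref{pr:sign} and Theorem \ref{th:opt}. Section \ref{s:wolb} treats \textit{Wolbachia}.

\section{Equation without control}\label{s:free}

Let $L$ be a Lipschitz constant of $f$ in $p$. Supersolutions of the nonlinear equations are truncated at $1$ without mention. The \emph{mirror} equation is the one solved by $1-p(t,-x)$. It satisfies (H1) to (H4), with $r_0$ and $r_1$ exchanged, the labels exchanged, and $c$, $X_\tau$ replaced by $-c$, $-X_\tau$.

\subsection{Frozen speeds}

We need a form of the min-max formula of \cite{HR} that is valid for all three types. Let $\mathcal A$ be the set of $P\in\mathcal C^1([0,1])$ that are positive in $(0,1]$ and equal to $\mu p$ near $0$ for some $\mu>0$.

\begin{lemma}\label{le:c}
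The function $c$ is continuous, and $c(t)=\inf_{P\in\mathcal A}\sup_{(0,1]}\bigl(P'+f(t,\cdot)/P\bigr)$. For each $P\in\mathcal A$, the supremum is continuous in $t$.
\end{lemma}

\begin{proof}
The last claim holds because $\varphi/P$ is bounded. Hence the infimum, denoted $c^+(t)$, is upper semicontinuous. Likewise $c^-(t):=\sup_Q\inf_{[0,1)}(Q'+f(t,\cdot)/Q)$, where $Q(1-\cdot)$ ranges over $\mathcal A$, is lower semicontinuous. At the first zero of $P-Q$ one has $P'\geq Q'$, so $c^-\leq c^+$. It suffices to prove $c^+\leq c$, since the mirror inequality is $c\leq c^-$.

Fix $t$, write $F=f(t,\cdot)$, and let $c'>c$. In the phase plane, the front of speed $c$ is a function $P_c>0$ on $(0,1)$ that vanishes at both ends and solves $P_c'+F/P_c=c$. It is classical that $P_c(p)/p$ tends, as $p\to0$, to a real root of $\mu^2-c\mu+r_0=0$. The largest root is positive. Take $\mu$ slightly above it. On a small interval $(0,p_1]$, we then have $P_c<\mu p$, and $\gamma(p):=\mu+F(p)/(\mu p)$ stays in a compact part of $(c,c')$.

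Extend $\gamma$ by the constant $\gamma(p_1)$, and continue $P=\mu p$ by solving $P'+F/P=\gamma$. Since $\gamma>c$, $P$ stays above $P_c$. It remains to check that $P(1)>0$. If $F>0$ near $1$, this holds because $(P-P_c)'>0$ there. Otherwise $r_0<0$ and $c$ is the largest speed. For $c<c''<\inf\gamma$, the separatrix of speed $c''$ issued from the saddle $0$ lies between $P_c$ and $P$. If $P(1)=0$, it is a front of speed $c''>c$, which is impossible.
\end{proof}

\subsection{The limit front, proof of Proposition \ref{pr:X}}

We use induction on the intervals. Assume the statement on $[\tau,a]$. By symmetry, we may suppose that $[a,b]$ is labelled $B$. Then \eqref{L1} is void for $t\in(a,b]$.

The displacement of a link is bounded by a constant times its duration, so $X$ is finite. Appending a link to a chain shows that $X-\int c$ is nondecreasing on $[a,b]$, and that \eqref{L0} holds on $[\tau,b]$ when $\lambda_0>0$. Moving the last node of a chain slightly to the left gives $X(t^-)\geq X(t)$. So $X$ is left-continuous, and $X(t^+)\geq X(t)$.

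\paragraph{The case $\lambda_0(s,t)=0$.}
Let $E$ be the closed set of $\sigma\in[s,t]$ at which $R_0(s,\cdot)$ attains its maximum over $[s,\sigma]$. It contains $s$ and $t$. By left-continuity, there is a largest $\alpha\in E$ with $X(\alpha)\geq X(s)$. Suppose that $\alpha<t$.

If points of $E$ accumulate at $\alpha$ from the right, then $r_0(\alpha)\geq0$. So $\alpha$ lies in no $A$-interval and $c(\alpha)>0$. Hence $X$ increases just after $\alpha$, a contradiction.

Otherwise let $\beta$ be the next point of $E$. Then $R_0(\alpha,\cdot)<0=R_0(\alpha,\beta)$ in $(\alpha,\beta)$. Fix $\alpha'\in(\alpha,\beta)$, and let $\beta_\kappa$ maximize $R_0(\alpha',\sigma)-\kappa\sigma$ over $[\alpha',\beta]$. As $\kappa\downarrow0$, we have $\beta_\kappa\to\beta$ and $\lambda_0(\alpha',\beta_\kappa)\geq\kappa$, so $X(\beta_\kappa)\geq X(\alpha')$. Letting $\kappa\downarrow0$ and then $\alpha'\downarrow\alpha$ gives $X(\beta)\geq X(\alpha)$, again a contradiction. This proves \eqref{L0}.

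\paragraph{Right-continuity.}
Let $t_j\downarrow t\in[a,b)$. In a nearly optimal chain ending at $t_j$, consider the link from $s_j\leq t$ to $\sigma_j>t$, with displacement $d_j$. Then $X(t_j)\leq X(s_j)+d_j+o(1)$, and we may assume $s_j\to s$. If the links are runs, or if $s=t$, the right-hand side is at most $X(t)+o(1)$. If they are leaps and $s<t$, then $\lambda_0(s,t)\geq0$ and $X(t^+)\leq X(s^+)+\ell_0(s,t)$. This is at most $X(t)$, by \eqref{L0} between $s'$ and $t$ with $s'\downarrow s$. \qed

\subsection{Barriers and leaps}

We treat two geometries together. In the \emph{planar} case, $n=1$ and $z(x):=x$. In the \emph{radial} case, $z(x):=-\sqrt{|x|^2+\eps}$. In both cases $|\nabla z|\leq1$ and $\eps|\Delta z|\leq n\sqrt\eps$, and $|\nabla z|\to1$ uniformly on $\{z\leq-\beta\}$ for each $\beta>0$. For $\nu\geq0$, the function $E=\exp\bigl((A(t)-\nu z)/\eps\bigr)$ thus satisfies
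\begin{equation}\label{expo}
\eps\,\partial_tE-\eps^2\Delta E\geq\bigl(A'-\nu^2-n\nu\sqrt\eps\bigr)E .
\end{equation}

Let $p^\eps$ solve \eqref{PDEeps} for $t\geq s_0$. Define $\xi(t)$ as the infimum of the $y$ such that, for some $h>0$,
\[
p^\eps\to0\quad\text{uniformly on }\{(t',x):\ t'\geq s_0,\ |t'-t|\leq h,\ z(x)\geq y\}.
\]
The function $\xi$ is upper semicontinuous. Moreover,
\begin{equation}\label{small}
\text{if $t>s_0$, $r_0(t)<0$ and $y>\xi(t)$, then $p^\eps(t,\cdot)\leq\eps$ on $\{z\geq y\}$ for small $\eps$.}
\end{equation}
Indeed, take $y'\in(\xi(t),y)$. For small $h,\nu>0$ we have $f(\cdot,p^\eps)\leq-2\nu^2p^\eps$ on $[t-h,t]\times\{z\geq y'\}$. By \eqref{expo}, $p^\eps(t',x)\leq e^{-\nu^2(t'-t+h)/\eps}+e^{-\nu(z-y')/\eps}$ there.

Given $s_1>s_0$, we say that the family \emph{starts behind $y$} if $p^\eps(s_0,\cdot)\leq\alpha_\eps$ on $\{z>y\}$, where either $\alpha_\eps=0$, or
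\[
\alpha_\eps\to0,\qquad r_0(s_0)<0,\qquad R_0(s_0,t)<0\ \text{ for all }t\in(s_0,s_1].
\]
In that case $\xi(s_0)\leq y$, because $\alpha_\eps+\exp\bigl(((L+2)(t-s_0)+y-z)/\eps\bigr)$ is a supersolution for a short time independent of $\eps$.

The next lemma is the main estimate.

\begin{lemma}\label{le:barrier}
Let $Z:[s_0,s_1]\to\R$ be continuous and satisfy \eqref{L0}, with $Z<0$ in the radial case. Let the family start behind $Z(s_0)$. Assume that, for some $a\in[s_0,s_1)$, $\xi\leq Z$ on $[s_0,a]$ and $Z-\int c$ is nondecreasing on $[a,s_1]$. Then $\xi\leq Z$ on $[s_0,s_1]$.
\end{lemma}

\begin{proof}
Set $Y(t):=Z(t)+3\delta(1+t-s_0)$, with $\delta>0$ small, so that $Y<0$ in the radial case. Suppose that there is a first time $t^*\in(a,s_1]$ with $\xi(t^*)\geq Y(t^*)$. By compactness, for each $s<t^*$,
\begin{equation}\label{lin}
p^\eps\to0\quad\text{uniformly on }\mathcal D_s:=\{s_0\leq t\leq s,\ z\geq Y(t)\}.
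\end{equation}
Let $c':=c(t^*)+\delta$. By Lemma \ref{le:c}, there are $P\in\mathcal A$ and $h\in(0,t^*-a)$ such that
\begin{equation}\label{loc}
P'+f(t,\cdot)/P\leq c'\ \text{ for }|t-t^*|\leq h,\qquad Y(t)-(c'+\delta)t\ \text{ is nondecreasing on }[t^*-h,t^*].
\end{equation}
With $\mu:=P'(0)$, this gives $\mu^2+r_0(t)\leq c'\mu$ for $|t-t^*|\leq h$.

\paragraph{Step 1: choice of decay rates.}
We claim that for each $\sigma\in[s_0,t^*)$ there is a nonincreasing step function $\nu_\sigma\geq0$ with
\[
I_\sigma:=\int_\sigma^{t^*}(\nu_\sigma^2+r_0)\,\dd t-\int_\sigma^{t^*}\nu_\sigma\,\dd Y<0 .
\]
For each integer $j\geq0$, let $t_j$ be the largest maximizer of $R_0(\sigma,t)-(j\delta)^2t$ over $[\sigma,t^*]$. Then $t_{j+1}\leq t_j$, and $t_j=\sigma$ for large $j$. Suppose that $\Delta_j:=t_j-t_{j+1}>0$. The maximality of $t_j$ and of $t_{j+1}$ gives
\[
\lambda_0(t_{j+1},t_j)\geq(j\delta)^2,\qquad R_0(t_{j+1},t_j)\leq(j+1)^2\delta^2\Delta_j .
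\]
By \eqref{L0}, $Y(t_j)-Y(t_{j+1})\geq(2j+3)\delta\Delta_j$. Set $\nu_\sigma:=(j+1)\delta$ on $[t_{j+1},t_j)$. This interval contributes at most $-(j+1)\delta^2\Delta_j$ to $I_\sigma$. If $t_0<t^*$, set $\nu_\sigma:=0$ on $[t_0,t^*]$, which contributes $R_0(t_0,t^*)<0$. The claim follows. We extend $\nu_\sigma$ to $[s_0,\sigma]$ by its value at $\sigma$.

\paragraph{Step 2: the tail ahead of $Y$.}
Let $\gamma_\sigma:=|I_\sigma|/(4(t^*-s_0))$ and
\[
E_\sigma(t,x):=\exp\frac1\eps\Bigl(\frac{|I_\sigma|}2+\int_\sigma^t(\nu_\sigma^2+r_0+\gamma_\sigma)-\int_\sigma^t\nu_\sigma\,\dd Y-\nu_\sigma(t)\bigl(z-Y(t)\bigr)\Bigr).
\]
Between the jumps of $\nu_\sigma$, this function has the form used in \eqref{expo}, with $A'=\nu_\sigma^2+r_0+\gamma_\sigma$. At the jumps it can only increase on $\{z\geq Y\}$. It is at least $1$ on $\{z=Y(t)\}$ for $t$ in a neighbourhood of $\sigma$. It is at most $e^{-|I_\sigma|/(5\eps)}$ on $\{z\geq Y(t)\}$ for $t$ near $t^*$. These neighbourhoods do not depend on $\eps$. Choose a finite set $\Sigma$ of times $\sigma$ whose neighbourhoods cover $[s_0,t^*-h]$.

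If $\alpha_\eps\neq0$, pick $\gamma_0>0$ with $R_0(s_0,t^*)+\gamma_0(t^*-s_0)<0$. For $s\in(t^*-h,t^*)$, consider
\[
\sum_{\sigma\in\Sigma}E_\sigma+\alpha_\eps\,e^{(R_0(s_0,t)+\gamma_0(t-s_0))/\eps}+\one_{\{t\geq t^*-h\}}\,e^{-\mu(z-Y(s)+(c'+\delta)(s-t))/\eps}.
\]
This function dominates $p^\eps$ on the parabolic boundary of $\mathcal D_s$; for $t\geq t^*-h$ this follows from \eqref{loc}. By \eqref{expo}, for some $\gamma>0$ and small $\eps$, it is a supersolution of $\eps\partial_tE-\eps^2\Delta E=(r_0+\gamma)E$ in $\mathcal D_s$. By \eqref{lin}, $p^\eps$ is a subsolution. Hence there is $\kappa>0$, \emph{independent of $s$}, such that for every $s$ close enough to $t^*$ and then all small $\eps$,
\begin{equation}\label{tail}
p^\eps(s,x)\leq e^{-\mu(z-Y(s))/\eps}+e^{-\kappa/\eps}\qquad\text{for all }x.
\end{equation}

\paragraph{Step 3: passing the time $t^*$.}
Fix such an $s$ with $2L(t^*-s)<\kappa$. Let $V=1$ on $(-\infty,0]$ and $V'=-P(V)$ on $(0,+\infty)$. As $P(p)=\mu p$ near $0$, there is $\zeta_0$ with $\min(1,e^{-\mu\zeta})\leq V(\zeta-\zeta_0)$ for all $\zeta$. For $s\leq t\leq2t^*-s$, set
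\[
\bar p(t,x):=V\Bigl(\frac{z-Y(s)-(c'+\delta/2)(t-s)}\eps-\zeta_0\Bigr).
\]
Where $\bar p<1$, \eqref{loc} gives
\[
\eps\,\partial_t\bar p-\eps^2\Delta\bar p-f(t,\bar p)\geq P(\bar p)\Bigl(\frac\delta2+P'(\bar p)(1-|\nabla z|^2)+\eps\Delta z\Bigr).
\]
The right-hand side is nonnegative for small $\eps$. Indeed, in the radial case, $P'(\bar p)<0$ forces $\bar p$ to be bounded away from $0$, hence $z\leq Y(t^*)/2<0$ if $s$ was chosen close enough to $t^*$.

By \eqref{tail} and comparison, $p^\eps\leq\bar p+e^{(L(t-s)-\kappa)/\eps}$ on $[s,2t^*-s]$, and the last term tends to $0$. Thus $\xi(t^*)\leq Y(s)+(c'+\delta/2)(t^*-s)<Y(t^*)$, a contradiction. So $\xi<Y$ on $[s_0,s_1]$, and we let $\delta\to0$.
\end{proof}

\begin{lemma}\label{le:leap}
In the planar case, if $s_0\leq s<t$ and $\lambda_1(s,t)>0$, then $\xi(t)\leq\xi(s)-\ell_1(s,t)$.
\end{lemma}

\begin{proof}
We use the classical moving Dirichlet subsolution. Let $y>\xi(s)$ and $0<v<2\sqrt{\lambda_1(s,t)}$. Choose small $\beta,h>0$ with $\lambda_1(s,t')\geq v^2/4+2\beta^2$ for $|t'-t|\leq2h$. For some $C>0$, the function $q:=1-p^\eps$ is a supersolution of $\eps\partial_tq-\eps^2\partial_{xx}q=r_1q-Cq^2$.

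Let $\psi$ be the multiple of $e^{v\zeta/2}\sin(\beta\zeta)\one_{[0,\pi/\beta]}(\zeta)$ with maximum $1$. Set $\varrho:=r_1-v^2/4-\beta^2$, and let $\omega$ solve $\eps\omega'=\omega(\varrho-C\omega)$ with $\omega(s)=1/2$. For every $x_0\geq y$, the function $\omega(t')\psi\bigl((x-x_0+v(t'-s))/\eps\bigr)$ is a subsolution. It lies below $q$ at time $s$ for small $\eps$. For $|t'-t|\leq2h$,
\[
\frac1{\omega(t')}=2e^{-\frac1\eps\int_s^{t'}\varrho}+\frac C\eps\int_s^{t'}e^{-\frac1\eps\int_\sigma^{t'}\varrho}\,\dd\sigma\leq2+\frac C{\beta^2}=:\frac1\kappa .
\]
Hence $p^\eps(t',x)\leq1-\kappa$ for these $t'$ and for $x\geq y-v(t'-s)+\eps\pi/\beta$.

Now take any sequence of points with $|t'-t|\leq h$ and $x\geq y-v(t'-s)+h$, and rescale by $\eps$ around them. A subsequence converges to an entire solution of a frozen equation with $r_1>0$, bounded by $1-\kappa$. That nonlinearity is negative in $(0,1)$, so the limit is $0$ by comparison with the ODE. Therefore $\xi(t)\leq y-v(t-s)+h$, and the lemma follows.
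\end{proof}

\subsection{Convergence of the front, proof of Theorem \ref{th:front}}

Theorem \ref{th:front} follows from the next lemma and its mirror image.

\begin{lemma}\label{le:upper}
In the planar case with $s_0=\tau$, if the family starts behind $0$, then $\xi\leq X_\tau$ on $[\tau,s_1]$.
\end{lemma}

\begin{proof}
Assume the inequality on $[\tau,a]$, and let $[a,b]$ be the next interval, truncated at $s_1$. If its label is $B$, apply Lemma \ref{le:barrier} to $Z=X_\tau$, using Proposition \ref{pr:X}.

If its label is $A$, let $a\leq s<t\leq b$ and $y>\xi(s)$. Since $r_0<0$ on $[s,t]$, the family restarted at time $s$ starts behind $y$, and \eqref{L0} is void on $[s,t]$. Lemma \ref{le:barrier} with $Z=y+\int_s^{\,\cdot}c$ gives $\xi(t)\leq\xi(s)+\int_s^tc$. Together with Lemma \ref{le:leap}, this bounds $\xi(t)$ by the value of every chain in \eqref{defX}.
\end{proof}

\subsection{The limit speed, proof of Theorem \ref{th:speed}}

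\paragraph{Lipschitz bound.}
By (H3), there is $v>0$ with $\partial_pS+v^2\varphi''\geq0$. For a solution of \eqref{PDE} with $n=1$, the function $W:=-\partial_xp-v\varphi(p)$ satisfies
\[
\partial_tW-\partial_{xx}W=\bigl[\partial_pf+v\varphi''(W+2v\varphi)\bigr]W+v\varphi^2\bigl(\partial_pS+v^2\varphi''\bigr).
\]
So the sign $W\geq0$ is preserved. It holds for the data $\Theta(jx)$, $j\geq v$, where $\Theta'=-\varphi(\Theta)$ and $\Theta(0)=1/2$. Letting $j\to\infty$, the solution in Theorem \ref{th:front} satisfies $-\eps\partial_xp^\eps\geq v\varphi(p^\eps)$.

Choose $\nu>0$ with $v\varphi(p)\geq\nu p$ on $[0,1/2]$. If $y>X_\tau(s)$, then $p^\eps(s,y)\leq1/2$ for small $\eps$, so $p^\eps(s,x)\leq e^{-\nu(x-y)/\eps}$ for all $x$. This exponential, moved at speed $\nu+L/\nu$, is a supersolution. Theorem \ref{th:front} gives $X_\tau(t)-X_\tau(s)\leq(\nu+L/\nu)(t-s)$. The lower bound is the mirror statement.

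\paragraph{Starting time.}
Leaps last less than one period. So once $a\geq\max(\tau,\tau')+1$, formula \eqref{defX} uses the same chains for $X_\tau$ and $X_{\tau'}$, and does not increase the supremum of their distance. Hence $X_\tau-X_{\tau'}$ is bounded.

\paragraph{Convergence of $c_T$.}
For $i\in\{0,1\}$, let $\tau_i$ maximize the periodic function $\int_0^t(r_i-\bar r_i)$. Then
\begin{equation}\label{regen}
r_i(\tau_i)=\bar r_i<0,\qquad R_i(\tau_i,t)\leq\bar r_i\,(t-\tau_i)\quad\text{for }t>\tau_i .
\end{equation}
Let $H:=\max(\one_{(-\infty,0]},\eps)$. By \eqref{regen}, the solutions of \eqref{PDEeps} equal to $H$ at time $\tau_0$ start behind $0$. Fix an integer $N\geq1$ and $y>X_{\tau_0}(\tau_0+N)$. By Lemma \ref{le:upper} and \eqref{small}, for small $\eps$ the solution is below $H(\cdot-y)$ at time $\tau_0+N$. By periodicity it is below $H(\cdot-jy)$ at time $\tau_0+jN$, for all $j$. A translate of the front of Proposition \ref{pr:ABC} lies below $H$ at time $\tau_0$, so $Nc_T\leq y$. With the mirror argument, we obtain for every $N$
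\[
\frac{X_{\tau_1}(\tau_1+N)}N\leq\liminf_{T\to\infty}c_T\leq\limsup_{T\to\infty}c_T\leq\frac{X_{\tau_0}(\tau_0+N)}N .
\]
By the first two steps, both outer terms equal $X_\tau(N)/N+O(1/N)$. The theorem follows. \qed

\medskip
We record a consequence of \eqref{regen}. While $q=1-p$ is below some fixed $\kappa_1>0$, the ODE gives $\eps q'\leq(r_1+|\bar r_1|/2)q$. So a solution with $q\leq\kappa_1$ at phase $\tau_1$ keeps this bound and converges to $p=1$. Therefore
\begin{equation}\label{thr}
p^T(\tau_1T)<1-\kappa_1\qquad\text{for all }T.
\end{equation}

\section{Optimal control problem}\label{s:control}

\subsection{Releases of finite size, proof of Proposition \ref{pr:sign}}

We write $B_\rho$ for the ball of radius $\rho$ centred at $0$.

\begin{lemma}\label{le:ball}
Let $1>1-\kappa>p^T(t_0)$. Suppose that the solution of \eqref{PDE} equal to $(1-\kappa)\one_{B_\rho}$ at time $t_0$ is at least $1-\kappa$ on $B_{\rho'}$ at time $t_0+NT$, for some $\rho'>\rho$ and some integer $N\geq1$. Then it tends to $1$ locally uniformly.
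\end{lemma}

\begin{proof}
By comparison with translates, it is at least $1-\kappa$ on $B_{\rho+j(\rho'-\rho)}$ at time $t_0+jNT$. Any limit of its time shifts by multiples of $NT$ is thus at least $1-\kappa$ on $\R^n$ at all the times $t_0+jNT$, $j\in\mathbb Z$. Comparison with the ODE shows that this limit is $1$.
\end{proof}

Suppose that $c_T>0$, and take $\kappa$ as in the lemma. By Proposition \ref{pr:ABC}, the solution starting from $(1-\kappa)\one_{\{x_1<0\}}$ exceeds $1-\kappa$ at $x_1=1$ after some number of periods. Large balls approximate the half-space, and radial monotonicity is preserved. So Lemma \ref{le:ball} applies with $\rho$ large and $\rho'=\rho+1$.

Suppose that $c_T<0$. A release of finite size gives $p_0\in L^1$, since $G(p)\geq p$. At later times the solution therefore vanishes at infinity. It is then below two planar solutions, in the directions $\pm x_1$, to which Proposition \ref{pr:ABC} applies. Their minimum tends to $0$ uniformly. \qed

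\subsection{The release window, proof of Theorem \ref{th:opt}}

By (H6), there is $\kappa_0>0$ such that any solution of \eqref{PDE} that is once below $\kappa_0$ on $\R^n$ tends to $0$, whatever $T$. We also use three facts on a bistable frozen equation, with nonlinearity $F$ and speed $c$.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If $c>0$, there are $\kappa,\rho>0$ such that the solution starting from $(1-\kappa)\one_{B_\rho}$ tends to $1$ uniformly on $\{|x|\leq ct/2\}$ \cite{AW}.
\item Let $c>0$, and let $p_0\leq q_0$ be compactly supported data with values in $[0,1]$ that differ on a set of positive measure. Then the solution starting from $p_0$ tends to $0$ uniformly, or the one starting from $q_0$ tends to $1$ locally uniformly. This is the uniqueness of the threshold in a monotone family of compactly supported data \cite{Polacik}.
\item If $c=0$, every compactly supported datum leads to uniform convergence to $0$.
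\end{enumerate}
For (F3), let $U$ be the standing front. At time $1$ the solution is below the stationary supersolution $U(|x_1|-x_0)$ for some $x_0$. The solution issued from the latter decreases to a one-dimensional steady state vanishing at infinity. Its maximum $v<1$ satisfies $\int_0^vF=0$, so $v=0$.

\paragraph{Proof of (i).}
We use \eqref{onesided}. The first node of a chain can be moved slightly, so the complement of $\W$ is open. Periodicity is clear.

Let $\tau\in\W$. Since $X_\tau(t)\leq\int_\tau^tc$, we have $c(\tau)\geq0$, hence $r_1(\tau)<0$. If $R_1(\tau,t)>0$ for some $t>\tau$, then for small $\kappa>0$ a maximizer of $R_1(\tau,\sigma)-\kappa\sigma$ over $[\tau,t]$ is the end of a leap from $\tau$. This is excluded. So no leap jumps over $\tau$, and
\begin{equation}\label{cut}
R_1(\tau,t)\leq0,\qquad X_s(t)=X_s(\tau)+X_\tau(t)\qquad(s\leq\tau\leq t,\ \tau\in\W).
\end{equation}
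By \eqref{regen}, no leap jumps over $\tau_1+1$ either. So $X:=X_{\tau_1}$ satisfies $X(t+1)=X(t)+c_\infty$. Let $\underline X(\tau):=\min_{t\geq\tau}X(t)$. From \eqref{cut} and the inequality $X(t)\leq X(\tau)+X_\tau(t)$, a time $\tau\geq\tau_1$ lies in $\W$ if and only if $\underline X(\tau)=X(\tau)$.

The function $\underline X$ is Lipschitz and locally constant outside $\W$. Near a point of $\W$ no leap ends, so $X'=c$ there. Hence $\underline X'=c\,\one_\W$ almost everywhere. Integrating over a period gives (i).

\paragraph{Proof of (ii).}
Take a chain from $\tau$ to some $t^*$ with negative displacement. Moving its first node, we find $h>0$ with $X_{\tau+h}(t^*)<-(L+2)h$. For any release on $\Lambda$ at time $\tau_TT$, comparison gives
\[
p^\eps(t,x)\leq\exp\bigl(((L+1)(t-\tau_T)+C\eps-|x_1|)/\eps\bigr),
\]
with $C$ depending only on $\Lambda$. So $p^\eps(\tau+h,\cdot)\to0$ uniformly on $\{|x_1|>(L+2)h\}$. Compare $p^\eps$ with planar solutions in the directions $\pm x_1$, starting at time $\tau+h$. By (H6), Lemma \ref{le:upper} applies to them. Hence $p^\eps(t^*,\cdot)\to0$ uniformly on both half-spaces $\{\pm x_1\geq0\}$, uniformly with respect to the release. For large $T$, the solution falls below $\kappa_0$.

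\paragraph{Lower bound in (iii).}
Along a subsequence, take successful data $p_{0,T}$ with $\int G(p_{0,T})\to m<+\infty$ and $p_{0,T}\rightharpoonup p_0$ weakly-$*$. By convexity, $\int G(p_0)\leq m$. Count time from the release in \eqref{PDE}. By Duhamel's formula and parabolic estimates, at each positive time the solutions converge locally uniformly to the frozen solution at phase $\tau$ starting from $p_0$. They share a Gaussian bound, so the convergence is uniform in $x$.

The frozen solution cannot tend to $0$, for otherwise the successful solutions would fall below $\kappa_0$. By (i) and (F3), $c(\tau)>0$. By (F2), the datum $G^{-1}(G(p_0)+\delta\one_\Lambda)$ succeeds for the frozen equation, for every $\delta>0$. Hence $M(\tau)\leq m$.

\paragraph{Upper bound in (iii).}
We may assume $M(\tau)<+\infty$, so that $c(\tau)>0$. Let $p_0$ vanish outside $\Lambda$ and succeed for the frozen equation. We show that for each $\tau'<\tau$ close to $\tau$, it succeeds at time $\tau'T$ when $T$ is large. A diagonal argument then gives the required family.

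Set $F_\beta:=f(\tau,\cdot)-\beta\varphi$. Fix $\beta_0>0$ such that $F_{\beta_0}$ is bistable with speed $2c_1>0$. At some time, the frozen solution starting from $p_0$ is strictly above the datum given by (F1) for $F_{\beta_0}$. By continuity, the same holds with the nonlinearity $F_\beta$, for some $\beta\in(0,\beta_0)$.

Take $\tau'<\tau$ such that $f(t,\cdot)\geq F_\beta$ and $c(t)>0$ on $[\tau',\tau]$. Let $s_0:=(\tau'+\tau)/2$ and $\rho_0:=c_1(s_0-\tau')/2$. By (F1), the release at phase $\tau'$ gives $p^\eps(s_0,\cdot)\to1$ uniformly on $B_{\rho_0}$. Since $r_1<0$ and $c>0$ on $[s_0,\tau]$, \eqref{cut} yields
\[
R_1(s_0,t)<0\quad\text{and}\quad X_{s_0}(t)>0\qquad\text{for all }t>s_0 .
\]
We may therefore apply Lemma \ref{le:barrier} to the mirror equation, in the radial case, with $a=s_0$ and $Z=-\rho_0-X_{s_0}$. Since $c_\infty>0$, $X_{s_0}(t)\to+\infty$. With \eqref{small}, we conclude that for every $\rho>0$ there is an integer $j$ such that
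\begin{equation}\label{big}
p^\eps(\tau_1+j,\cdot)\geq(1-\eps)\one_{B_\rho}\qquad\text{for small }\eps.
\end{equation}

Fix $\rho>-\min X_{\tau_1}$ and an integer $N$ with $X_{\tau_1}(\tau_1+N)\geq2$. Apply the same two results to the solution starting from $(1-\eps)\one_{B_\rho}$ at time $\tau_1$, with $Z=-\rho-X_{\tau_1}$. This is allowed by \eqref{regen}. For small $\eps$, this solution is at least $1-\eps$ on $B_{\rho+1}$ at time $\tau_1+N$. By \eqref{thr} and Lemma \ref{le:ball}, it tends to $1$. By \eqref{big}, the release succeeds.

\paragraph{Proof of (iv).}
By (ii) and (iii), $\hat KM_T$ $\Gamma$-converges on the compact circle $\R/\mathbb Z$ to the function equal to $\hat KM$ on $\W$ and to $+\infty$ elsewhere. Hence the limit has a minimum, the infima converge to it, and asymptotically optimal phases accumulate only at minimizers. By (i), $c(\tau)>0$ for some $\tau\in\W$. By (F1), $M(\tau)$ is finite if $\Lambda$ contains a large enough ball. \qed

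\section{Application to population replacement with \textit{Wolbachia}}\label{s:wolb}

\subsection{Scalar equation}

Wild and infected mosquitoes have fecundities $b_1>b_2>0$ and death rates $0<d_1\leq d_2$. The rate $s_h\in(0,1]$ of cytoplasmic incompatibility satisfies $1-s_h<d_1b_2/(d_2b_1)$. We add diffusion to the reduced equation of \cite[Section 4]{NNV} and keep its function $g$. We take this equation as our model: the large-fecundity reduction is formal in \cite{NNV}, and is justified for constant $K$ in \cite{APSV,SV}. Set
\[
m(t):=d_1+\frac{K'(t)}{K(t)},\qquad\eta:=d_2-d_1,\qquad\theta:=\frac{b_1-b_2}{s_hb_1}\in(0,1).
\]
The equation reads $\partial_tp-\Delta p=F_{m(t)}(p)$, where
\[
F_m(p):=\frac{p(1-p)}{D(p)}\bigl[m\,s_h(p-\theta)-\eta(1-s_hp)\bigr],\qquad D(p):=1-s_hp(1-p)-s_h\theta p>0 .
\]
When $d_1=d_2$, $\theta$ is the threshold frequency.

We call \emph{climate} a smooth positive periodic function $K$ with $K'/K>-d_1$. This condition says that the capacity never falls faster than wild mosquitoes die. In any climate, (H1) to (H6) hold with $\varphi=p(1-p)/D$. For (H4), note that $F_m$ is affine in $m$, that $m$ has mean $d_1$, and that $F_{d_1}$ is bistable.

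A smooth $1$-periodic function $k$ with $k'>-d_1$ defines the climates
\begin{equation}\label{KT}
K_T(t):=e^{Tk(t/T)},
\end{equation}
for which $f(t,\cdot)=F_{d_1+k'(t)}$ does not depend on $T$. Note that the amplitude of $\log K_T$ is proportional to $T$.

\subsection{Strains that spread in every climate}

\begin{theorem}\label{th:wolb}
In any dimension $n$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item In every climate, of any period, some instant release of finite size succeeds.
\item $d_1=d_2$ and $\theta\leq1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:sign}, it suffices to show that the front speed is always positive under (b), and is negative in some climate otherwise.

\paragraph{The case $\eta>0$.}
Let $\gamma(m)$ be the frozen speed of $F_m$, for $m\geq0$. It is continuous, by the proof of Lemma \ref{le:c}, and $\gamma(0)<0$ since $F_0<0$ in $(0,1)$. Fix $m_0\in(0,d_1)$ with $\gamma(m_0)<0$. Taking $P=\sqrt m\,p$ in Lemma \ref{le:c} gives $\gamma(m)\leq C\sqrt m$. So if $\hat m>0$ on $[0,1]$ equals $m_0$ outside an interval of length $\beta$, then
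\begin{equation}\label{dry}
\int_0^1\gamma(\hat m)\leq(1-\beta)\gamma(m_0)+C\Bigl(\beta\int_0^1\hat m\Bigr)^{1/2}.
\end{equation}
Take $\hat m=d_1+k'$ of this form, with $\beta$ small. By \eqref{onesided}, $c_\infty<0$. By Theorem \ref{th:speed}, $c_T<0$ in the climate \eqref{KT} for large $T$.

\paragraph{The case $\eta=0$, $\theta>1/2$.}
Here $F_m=mF_1$, and we imitate the threshold scheme of \cite{MBO}. Any smooth positive $1$-periodic $\hat m$ defines a climate by $T:=\int_0^1\hat m/d_1$ and $m(t):=\hat m(t/T)/T$. After parabolic rescaling, the planar equation is $\partial_tp-\partial_{xx}p=\hat m(t)F_1(p)$.

Let $\Phi$ solve the heat equation with datum $\one_{(-\infty,0]}$, so that $\Phi(1,0)=1/2$. Fix $\theta'<\theta$ and $\kappa,\delta>0$ with $\kappa+\Phi(1,-2\delta)<\theta'$. Fix $A>0$ such that the flow of $F_1$ takes $\theta'$ below $\kappa/2$ in time $A$. Choose $\hat m$ with integral $\beta$ on $[0,1-\beta]$ and integral $A$ on $[1-\beta,1]$, where $\beta$ is small.

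Start from $H:=\max(\one_{(-\infty,0]},\kappa)$. Then
\[
p(1-\beta,x)\leq\kappa+\Phi(1-\beta,x)+\beta\|F_1\|_\infty\leq\theta'\qquad\text{for }x\geq-2\delta .
\]
Comparing on $[1-\beta,1]$ with the ODE solution starting from $\theta'$, we get
\[
p(1,x)\leq\kappa/2+e^{A\|F_1'\|_\infty}\Phi(\beta,x+2\delta)\leq\kappa\qquad\text{for }x\geq-\delta .
\]
Thus $p(1,\cdot)\leq H(\cdot+\delta)$. Iterating, the front has negative speed.

\paragraph{The case $\eta=0$, $\theta\leq1/2$.}
For $0<p<1/2$, we have $D(p)>D(1-p)$, and $1-p-\theta$ is positive and at least $|p-\theta|$. Hence
\begin{equation}\label{refl}
F_1(p)+F_1(1-p)>0\qquad\text{for }p\in(0,1)\setminus\{1/2\}.
\end{equation}
The profile $U$ solves $\partial_tU-c_T\partial_\zeta U-\partial_{\zeta\zeta}U=mF_1(U)$. Suppose that $c_T\leq0$. By \eqref{refl}, each $V_y(t,\zeta):=1-U(t,y-\zeta)$ is a subsolution of this equation, and is not a solution. We slide it under $U$.

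The function $U-V_y$ is periodic in $t$, decreasing in $y$, and tends to $0$ as $|\zeta|\to\infty$. At a negative minimum, $U<V_y$ and $F_1(U)\leq F_1(V_y)$. Since $F_1$ is decreasing near $0$ and near $1$, this forces $V_y\geq\kappa$ and $U\leq1-\kappa$ for a fixed $\kappa>0$. Hence $-C\leq\zeta\leq y+C$ at such a point.

So $U\geq V_y$ for $y<-2C$, while this fails for large $y$. For the largest $y$ with $U\geq V_y$, the two functions touch, at a limit of negative minima. The strong maximum principle gives $U\equiv V_y$, a contradiction.
\end{proof}

\begin{remark}
The threshold of $F_{d_1}$ is $\bar\theta=(1-d_1b_2/(d_2b_1))/s_h$. The proof of \eqref{refl} shows that $\int_0^1F_{d_1}>0$ when $\bar\theta\leq1/2$. The parameters used in the simulations of \cite{NNV} give $\bar\theta\approx0.36$ and $d_2>d_1$. That strain thus spreads for every constant capacity, and yet is stopped by some climates.
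\end{remark}

\subsection{The well-mixed optimum can lie outside the window}

Let $t_T^*$ be an optimal date for the model without space. By \cite{NNV}, it is a minimizer of $K_T\,G(p^T)$.

\begin{proposition}\label{pr:fail}
Assume that $d_2>d_1$ and $\int_0^1F_{d_1}>0$. There are climates of the form \eqref{KT} with the following property. For every site $\Lambda$ containing a large enough ball, and for all large $T$, some release on $\Lambda$ succeeds, but no release on $\Lambda$ at the date $t_T^*$ does.
\end{proposition}

\begin{proof}
We place a second, milder dry season just after the driest date. Choose a smooth $k_0:\R\to\R$, equal to one constant outside a bounded interval, with $k_0'>-d_1$ and with $0$ as its only minimizer. We also require that $d_1+k_0'=m_0$ on $[\beta,1]$ and $k_0(1)=k_0(0)+1$. For small $\beta$, \eqref{dry} gives $\int_0^1\gamma(d_1+k_0')<0$.

For small $\delta>0$, let $k$ be $1$-periodic with $k(t)=\delta k_0(t/\delta)$ on $[-\frac12,\frac12]$. Then $X_0(\delta)\leq\int_0^\delta c<0$, so $0\notin\W$. The functions $c$ and $r_1$ are bounded independently of $\delta$. Outside an $O(\delta)$-neighbourhood of $\mathbb Z$, $c=\gamma(d_1)>0$ and $r_1$ is a negative constant. All leaps therefore take place within $O(\delta)$ of $\mathbb Z$. By \eqref{onesided}, $c_\infty=\gamma(d_1)+O(\delta)>0$. By Theorem \ref{th:opt}(i), (iii) and (F1), some release on $\Lambda$ succeeds for large $T$.

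It remains to locate $t_T^*$. Since $F_m<0$ on $(0,\theta]$, we have $p^T>\theta$. Since $r_1-\bar r_1$ is a negative multiple of $k'$, we can take $\tau_1=0$ in \eqref{thr}. Comparing the costs at $t_T^*$ and at $0$ gives
\[
e^{T(k(t_T^*/T)-k(0))}\leq G(1-\kappa_1)/G(\theta).
\]
Hence $t_T^*/T\to0$ modulo $1$, and Theorem \ref{th:opt}(ii) concludes the proof.
\end{proof}

\end{document}
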